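# AN APPLICATION OF DIFFERENTIAL ALGEBRA TO NONPARAMETRIC MIXTURES WITH LOG-DENSITIES OF FINITE RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite mixtures of positive densities in $n\ge2$ variables, where the logarithm of each component is a finite sum of products of unknown functions of one variable. No independence is assumed. On each box of a grid of bounded size, two such decompositions of one density can differ only by re-mixing components whose ratios are product functions. For analytic components and smooth competitors no grid is needed. If no ratio of two analytic components is a product function, the mixture is therefore identifiable among smooth ones. On a cube, given bounds on the rank and the derivatives, its components can then be estimated from $m$ observations at the rate $m^{-1/2+o(1)}$. This rate is impossible when some ratio is a product function and the bounds have room to spare. We also prove generic identifiability on large contingency tables.

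## 0. Introduction.

Elmore, Hall and Neeman [8] asked how much one has to assume about the sub-populations of a nonparametric mixture before they can be recovered from the mixed population. Their answer, like most later ones, assumes that the measurements are independent within each sub-population. In this article we drop that assumption. We start with an example, then describe the model and state the theorems. The comparison with the literature comes at the end of the introduction.

A trawler lands herring from two spawning stocks. For each fish we record its length $x$ and its fat content $y$, but we cannot tell its stock. If the two measurements were independent within each stock, the density of the catch would be $a_1(x)b_1(y)+a_2(x)b_2(y)$. The stocks could not be recovered, because

$$a_1b_1+a_2b_2=(a_1+\varepsilon a_2)\,b_1+a_2\,(b_2-\varepsilon b_1). \tag{1}$$

Of course length and fat content are not independent. A more believable formula for the density is

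$$a_1(x)b_1(y)\,e^{u_1(x)v_1(y)}+a_2(x)b_2(y)\,e^{u_2(x)v_2(y)}.$$

There are now eight unknown functions, and one expects matters to be worse. But suppose the functions are analytic, and $u_1v_1-u_2v_2$ is not a function of $x$ plus a function of $y$. Then the two summands are uniquely determined. This remains true with any number of stocks and measurements, and with any finite number of terms in the exponents.

Throughout the article $\Omega=\Omega_1\times\cdots\times\Omega_n$ is a product of $n\ge2$ sets. A *box* is a product of subsets of the $\Omega_j$. A *product function* is a function of the form $a_1(x_1)\cdots a_n(x_n)$.

DEFINITION 0.1. — *A function on $\Omega$ has* rank $\le M$ *if it is a sum of $M$ product functions. A positive function has* log-rank $\le M$ *if its logarithm has rank $\le M$. Two positive functions have the* same interaction *on a box if their ratio is a product function there.*

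A mixture is a sum $p=p_1+\cdots+p_r$ of positive functions, its components. The mixing proportions are absorbed into the components: when $p$ is a probability density they are $\pi_i=\int p_i$.

Our main result says that components with different interactions cannot compensate for one another.

THEOREM 0.2. — *There is a constant $K=K(n,r,M)$ with the following property. Let $\Omega_1,\dots,\Omega_n$ be any sets, and suppose*

$$p_1+\cdots+p_r=p_1'+\cdots+p'_{r'}\qquad\text{on }\Omega,$$

*where $r'\le r$ and all the components have log-rank $\le M$. Then each $\Omega_j$ can be partitioned into at most $K$ parts so that, on each of the resulting boxes and for each interaction, the components with that interaction have the same sum on the two sides.*

Remark 0.3. — The sets may be finite or infinite, and the functions need not be regular or generic. On any of the boxes where $p_1,\dots,p_r$ have distinct interactions, each $p_i$ is a sum of some of the $p'_l$. Hence $r'=r$, and on that box the $p'_l$ are the $p_i$ in some order.

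The partition cannot be omitted, since exchanging two components on a box at most triples their log-rank.

Smoothness rules out such exchanges. When the $\Omega_j$ are intervals, we call a mixture with $r$ components *identifiable* if every decomposition of it into at most $r$ components, all $C^\infty$ and of finite log-rank, is a renumbering of the given one.

THEOREM 0.4. — *Let the $\Omega_j$ be intervals, and let $p_1,\dots,p_r$ be real analytic and of finite log-rank. Suppose $\sum p_i=\sum p'_l$, where the $p_l'$ are finitely many $C^\infty$ components of finite log-rank. Then, for each interaction on $\Omega$, the components with that interaction have the same sum on the two sides.*

*In particular, the mixture is identifiable under either of the following conditions.*

(A) *The interactions of $p_1,\dots,p_r$ are distinct.*

(B) *We have $n\ge3$ and, when the components sharing an interaction are written as $p_i=w\prod_jf_{ij}(x_j)$ with $w$ one of them, the functions $f_{ij}$ are linearly independent for each fixed $j$.*

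*If $n=2$ and $\Omega$ is compact, then* (A) *is also necessary.*

After division by $w$, the components sharing an interaction form a mixture of product functions. So for analytic mixtures, the only failures of identifiability are the ones already present in the model of [8].

For categorical data there is a generic statement. The number of levels plays the part that the number of variables plays in [8].

THEOREM 0.5. — *Let $M\ge1$, and consider components of the form*

$$\exp\Big(\sum_{j=1}^n\alpha_{j}(x_j)+\sum_{t=1}^M\prod_{j=1}^na_{tj}(x_j)\Big)$$

*on finite sets $\Omega_j$. There is a constant $C(n,r,M)$ such that, if every $\Omega_j$ has at least $C(n,r,M)$ elements, then for Lebesgue almost all values of the parameters a sum of $r$ such components has no other decomposition into at most $r$ of them.*

Next we turn to estimation, on $\Omega=[0,1]^n$. Fix $M$ and positive numbers $L_0,L_1,L_2,\dots$

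DEFINITION 0.6. — *Let $S\le\infty$. A mixture of total mass one is* $S$-admissible *if the logarithm of each component is a sum of $M$ product functions, whose factors $a$ satisfy $\|a\|_{C^s}\le L_s$ for all integers $0\le s\le S$.*

*A mixture with $r$ components and distribution function $F$ is* stable with exponent $\gamma$ *if there are $S<\infty$ and $c,C>0$ for which the following holds. Every $S$-admissible mixture with $r'\le r$ components, whose distribution function $F'$ satisfies $\|F-F'\|_\infty<c$, has $r'=r$ and can be numbered so that*

$$\max_i\|\log p_i-\log p_i'\|_\infty\le C\,\|F-F'\|_\infty^{\gamma}.$$

THEOREM 0.7. — *Let $p=p_1+\cdots+p_r$ be a probability density on $[0,1]^n$, whose components are analytic on the closed cube and have log-rank $\le M_0$.*

(i) *If* (A) *holds, the mixture is stable with every exponent $0<\gamma<1$.*

(ii) *If* (B) *holds, it is stable with some exponent $\gamma>0$.*

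(iii) *Suppose* (A) *fails, $M\ge M_0+2$, and the $L_s$ are large enough. Then the mixture is not stable with any exponent greater than $1/(M-M_0)$. Moreover, from $m$ observations the mixing proportions cannot be estimated at a rate faster than $m^{-1/(2(M-M_0))}$, uniformly over the $\infty$-admissible mixtures near the given one.*

We deduce in Section 1 that under (A) the number of components, the proportions and the densities can all be estimated, the last two at the rate $m^{-1/2+o(1)}$. Conditional independence is the case where all the interactions coincide, so it falls on the slow side of this dichotomy. Theorem 4.2 gives a weaker stability estimate which needs no smoothness. The constants in Theorems 0.2 and 0.5, and those in Theorem 0.7(i) and (ii), are not explicit.

We now come to the literature. Under conditional independence, Hall and Zhou [10] treated two components and found the ambiguity (1). Generic identifiability for every $r$, given enough variables, is the theorem of [8]. Allman, Matias and Rhodes [1] used Kruskal's theorem [14] to show that $2\lceil\log_2r\rceil+1$ binary variables suffice generically, and that three variables suffice when the marginals are linearly independent. Condition (B) is modelled on theirs. For estimation in that setting see Bonhomme, Jochmans and Robin [5].

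Dependence within components has been handled by imposing Markov or graphical structure [12, 18], by separating the components [2], or by observing several mixtures of the same components [11]. The classical theory of Yakowitz and Spragins [20] allows dependence, and applies chiefly to parametric families. Levine and Mazo [15] give an algorithm for fitting mixtures with parametric copulas and unknown marginals. We know of no earlier identifiability theorem for components of arbitrary finite log-rank.

The algebraic heart of the article is Proposition 3.2. It is a relative of Borel's theorem on sums of exponentials [6], of the Kolchin–Ostrowski theorem [13] and of Ax's theorem [3]. The device of differentiating a shortest relation comes from that tradition. We prove the proposition over every field of characteristic zero and use it in two ways. Over $\mathbb R$, together with Wilkie's theorem [19], it gives Theorem 0.2. Over Robinson's field of asymptotic numbers [16] it gives the rates.

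## 1. Statistical motivation.

A positive product density has log-rank $\le n$, so the model contains conditional independence. It also contains the normal densities, and the densities with a Gaussian copula and arbitrary positive marginal densities. For $n=2$ the components in Theorem 0.5 are Goodman's row–column association models [9]. A conditional probability proportional to $\exp\big(u(x)\cdot v(y)\big)$, with $u$ and $v$ unknown vector-valued maps, has finite log-rank. Theorem 0.2 therefore applies to the mixtures of softmaxes of [21], whatever their positive mixing weights $\pi_i(x)$.

Every function in the model is unknown, and interactions of every order are allowed. By the Weierstrass approximation theorem, every positive continuous density on a cube is a uniform limit of analytic densities of finite log-rank. A small polynomial perturbation of the logarithms makes the interactions distinct. So the mixtures covered by Theorem 0.4(A) are dense, component by component, among all mixtures of positive continuous densities on the cube.

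Given $m$ independent observations, we estimate as follows. Find the least $\hat r$ for which some $\infty$-admissible mixture with $\hat r$ components has its distribution function within $m^{-1/2}\log m$ of the empirical one. Let $\hat p_1,\dots,\hat p_{\hat r}$ be the components of any such mixture. This requires $M$ and the $L_s$, but not $r$. We make no claim about the cost of computing it.

COROLLARY 1.1. — *Suppose the true mixture is analytic and $\infty$-admissible, and satisfies* (A). *Let $\eta>0$. With probability tending to one, $\hat r=r$ and, after renumbering,*

$$\max_i\big(|\hat\pi_i-\pi_i|+\|\hat p_i-p_i\|_\infty\big)\le m^{-1/2+\eta}.$$

Proof. — The empirical distribution function is within $O_P(m^{-1/2})$ of $F$. With probability tending to one the true mixture is therefore a candidate. Then $\hat r\le r$ and $\|\hat F-F\|_\infty\le2m^{-1/2}\log m$. Apply Theorem 0.7(i) with $\gamma$ close to $1$. □

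## 2. Notation and background.

We write $h_i=\log p_i$ and $h_l'=\log p_l'$. A function or a formal power series is *additive* if it is a sum of terms each involving one variable. Thus $p_i$ and $p_l$ have the same interaction exactly when $h_i-h_l$ is additive. Given finitely many $h_i$, the equivalence classes of indices under this relation will be called *classes*.

A *square* is a set of four points, obtained by letting two coordinates take two values each while the others stay fixed. A function on a box is additive if and only if its alternating sum over every square is zero.

LEMMA 2.1. — *Let $h$ be a function from $\Omega$ to a field. Let $U_j$ be the span of the functions on $\Omega_j$ obtained from $h$ by fixing all the other variables. If every $U_j$ is finite dimensional, then $h\in U_1\otimes\cdots\otimes U_n$. If $h$ has rank $\le M$, then $\dim U_j\le M$, and $h$ is a sum of $M$ product functions with factors in the $U_j$.*

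Proof. — Expand $h$ in a basis of $U_1$. The coefficients are linear combinations of finitely many slices $h(x_1,\cdot)$, so their spaces are contained in $U_2,\dots,U_n$. Induction proves the first assertion. If $h$ is a sum of $M$ products, then $U_j$ lies in the span of their $j$-th factors. Applying a linear projection onto $U_j$ to each of those factors leaves the sum unchanged. □

Hence a smooth or analytic function of rank $\le M$ can be written with smooth or analytic factors. The lemma also applies to power series, viewed as functions on $\mathbb N^n$ through their coefficients.

The next lemma is a familiar special case of Kruskal's theorem. We include the proof because we need it over an unusual field.

LEMMA 2.2. — *Let $n\ge3$ and $r'\le r$. Over any field, suppose*

$$\sum_{i\le r}f_{i1}\otimes\cdots\otimes f_{in}=\sum_{l\le r'}f'_{l1}\otimes\cdots\otimes f'_{ln},$$

*where $f_{1j},\dots,f_{rj}$ are linearly independent for each $j$. Then the two sums have the same terms.*

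Proof. — Regard each side as a matrix, by separating the first factor from the rest. The left side has rank $r$. So $r'=r$, and $f_{i1}=\sum_l\xi_{li}f'_{l1}$ for an invertible matrix $\xi$. Comparing coefficients of $f'_{l1}$ gives

$$\bigotimes_{j\ge2}f'_{lj}=\sum_i\xi_{li}\bigotimes_{j\ge2}f_{ij}.$$

The right side has rank one only when exactly one $\xi_{li}$ is non-zero. Hence $\xi$ is a permutation matrix times a diagonal matrix, and the terms agree. □

We shall use four known results.

**2.3. Cells** (Wilkie [19], van den Dries–Miller [7, §8]). A set is *definable* if it is first order definable, with parameters, in $(\mathbb R,+,\cdot,<,\exp)$. A *definable family* is the family of fibres of a definable set over a definable set of parameters. By a *cell* we mean a definable analytic submanifold of Euclidean space, analytically diffeomorphic to some $\mathbb R^d$ with $d\ge0$. For every definable family $\mathcal X$ there are an integer $N$ and a definable family $\mathcal Y$ of cells such that each member of $\mathcal X$ is a disjoint union of at most $N$ members of $\mathcal Y$. A definable subset of a cell with empty interior in the cell has smaller dimension.

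**2.4. Generic injectivity** (Sontag [17]). Let $f(a,b)$ be analytic on $\mathbb R^d\times\mathbb R^e$, and suppose $f(a,\cdot)\neq f(a',\cdot)$ whenever $a\ne a'$. Then for almost all $(b^1,\dots,b^{2d+1})$ the map $a\mapsto\big(f(a,b^1),\dots,f(a,b^{2d+1})\big)$ is injective.

**2.5. Łojasiewicz's inequality** [4, Theorem 6.4]. Let $f,g$ be continuous subanalytic functions on a compact cube, and suppose $g$ vanishes wherever $f$ does. Then $|g|^\kappa\le C|f|$ for some $\kappa,C>0$. This applies to functions built from analytic ones by sums, products, maxima and minima.

**2.6. Interpolation** (Landau–Kolmogorov). On $[0,1]^n$, for integers $0\le s<t$,

$$\|f\|_{C^s}\le C_{n,s,t}\,\|f\|_\infty^{1-s/t}\,\|f\|_{C^t}^{s/t}.$$

## 3. Preliminary results.

Let $k$ be a field of characteristic zero. Let $R\subset k[[x_1,\dots,x_n]]$ be the ring of series of finite rank, that is, of finite sums of products $a_1(x_1)\cdots a_n(x_n)$. If $h$ has zero constant term then $e^h$ is a well defined series.

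For the moment we single out one variable. Write $x=x_1$, $y=(x_2,\dots,x_n)$ and $\partial=\partial/\partial x$. Let $E$ be the quotient field of $k[[y]]$. We work in the field $E((x))$, where the kernel of $\partial$ is $E$. Let $A\subset E((x))$ be the ring of finite sums $\sum a_tb_t$ with $a_t\in k((x))$ and $b_t\in E$. It contains $R$ and is stable under $\partial$.

LEMMA 3.1. — *Let $h\in R$ have zero constant term. If $e^h$ lies in the quotient field of $A$, then $\partial h\in k[[x]]$.*

Proof. — First we clear the denominator. The set

$$I=\{Q\in A\mid Qe^h\in A\}$$

is a non-zero ideal of $A$. It is stable under $\partial$, because $(\partial Q)e^h=\partial(Qe^h)-(\partial h)Qe^h$. Choose a non-zero $Q=\sum a_tb_t$ in $I$ with as few terms as possible. Dividing by $a_1$, we may assume $a_1=1$. Then $\partial Q\in I$ has fewer terms, and so vanishes. Hence $Q$ is a non-zero element of $E$, and is a unit of $A$. It follows that $e^h\in A$.

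Write $e^h=\sum_{t=1}^Na_tb_t$. The $N+1$ vectors $(\partial^sa_1,\dots,\partial^sa_N)$, $0\le s\le N$, are linearly dependent over $k((x))$. So $e^h$ satisfies an equation

$$\partial^\ell e^h+c_{\ell-1}\partial^{\ell-1}e^h+\cdots+c_0e^h=0,\qquad c_s\in k((x)), \tag{2}$$

and $\ell\ge1$ because $e^h\ne0$.

Now write

$$\partial h=\alpha_0+\sum_{t=1}^d\alpha_t\beta_t,$$

where $\alpha_t\in k[[x]]$, the $\beta_t\in k[[y]]$ have zero constant term, and $d$ is minimal. Then $\alpha_1,\dots,\alpha_d$ are linearly independent over $k$, and no $\beta_t$ is zero. We must show that $d=0$. Suppose not.

Define polynomials $P_s\in k((x))[B_1,\dots,B_d]$ by

$$P_0=1,\qquad P_{s+1}=\partial P_s+\Big(\alpha_0+\sum_t\alpha_tB_t\Big)P_s,$$

where $\partial$ acts on the coefficients. Then $\partial^se^h=P_s(\beta)e^h$. The polynomial $P_s$ has degree $s$, and its part of degree $s$ is $(\sum\alpha_tB_t)^s$. Equation (2) therefore says that $P(\beta)=0$, for a polynomial $P$ of degree $\ell$ whose part of degree $\ell$ is $(\sum\alpha_tB_t)^\ell$.

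Expand $P=\sum_\mu x^\mu P^{(\mu)}$ with $P^{(\mu)}\in k[B]$. Every $P^{(\mu)}$ vanishes at $\beta$. Let $\bar k$ be an algebraic closure of $k$. A common zero $b\in\bar k^d$ of the parts of degree $\ell$ of the $P^{(\mu)}$ satisfies $\sum\alpha_tb_t=0$ in $\bar k[[x]]$. The matrix of coefficients of $\alpha_1,\dots,\alpha_d$ has rank $d$, so $b=0$.

By the Nullstellensatz, the ideal generated by these parts of degree $\ell$ contains every monomial of large degree. The value of such a monomial at $\beta$ is therefore also the value of a polynomial of lower degree. Hence $k[\beta_1,\dots,\beta_d]$ is finite dimensional over $k$. But $\beta_1$ is a non-zero series with zero constant term, and its powers are linearly independent. This is a contradiction. □

PROPOSITION 3.2. — *Let $g_i,h_i\in R$, where the $h_i$ have zero constant term. If $\sum_ig_ie^{h_i}=0$, then the sum over each class is zero.*

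Proof. — Write $i\sim l$ if $\partial(h_i-h_l)\in k[[x]]$. In that case $h_i-h_l=\alpha(x)+\beta(y)$, and so $e^{h_i-h_l}\in A$. Choose one index $c$ from each equivalence class of $\sim$, and collect terms. The relation becomes

$$\sum_cG_ce^{h_c}=0,\qquad G_c\in A.$$

We claim that every $G_c$ is zero. If not, the $e^{h_c}$ are linearly dependent over the quotient field of $A$. Take a shortest dependence. It has at least two terms, and after renumbering we may write it as

$$1+\sum_{c\ge2}\gamma_c\,e^{h_c-h_1}=0,\qquad\gamma_c\ne0.$$

Applying $\partial$ gives a shorter dependence, all of whose coefficients must vanish. Thus $\partial(\gamma_2e^{h_2-h_1})=0$, and $\gamma_2e^{h_2-h_1}\in E$. By Lemma 3.1 we have $2\sim1$, a contradiction.

So the relation splits along the equivalence classes of $\sim$. Each piece is a relation of the original type. Split it again using $x_2$ in place of $x_1$, and continue up to $x_n$. Two indices stay together to the end exactly when $\partial(h_i-h_l)/\partial x_j\in k[[x_j]]$ for every $j$. This says that $h_i-h_l$ is additive. □

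COROLLARY 3.3. — *Let $X_1,\dots,X_n$ be cells. Let each $h_i$ be a finite sum of products of analytic functions on the $X_j$, and let $c_i\in\mathbb R$. If $\sum c_ie^{h_i}=0$ on $X_1\times\cdots\times X_n$, then the sum over each class is zero.*

Proof. — Identify $X_j$ with $\mathbb R^{d_j}$, and fix a point $z$ of the product. For each pair $i,l$ in different classes, choose a square on which $h_i-h_l$ is not additive. Choose polynomial curves $\mathbb R\to X_j$ passing through the $j$-th coordinates of $z$ and of all the corners of these squares.

Pulling back, we get a relation between analytic functions on $\mathbb R^n$ with the same classes. An analytic function on $\mathbb R^n$ is additive exactly when its Taylor series at $0$ is. Apply Proposition 3.2 to the Taylor series of $h_i-h_i(0)$, with $g_i=c_ie^{h_i(0)}$. The sum over each class vanishes on $\mathbb R^n$, and hence at $z$. □

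Corollary 3.3 is about connected manifolds, while the sets of Theorem 0.2 are arbitrary. The next lemma links the two.

LEMMA 3.4. — *Let $\Psi(a,b)$ be a definable analytic function on $\mathbb R^D\times\mathbb R^{D'}$. There is a constant $K$ such that, for every subset $B\subset\mathbb R^{D'}$, definable or not, the set*

$$Z(B)=\{a\mid\Psi(a,b)=0\text{ for all }b\in B\}$$

*is a disjoint union of at most $K$ cells.*

Proof. — We prove the following by induction on $d$. If $\mathcal X$ is a definable family of subsets of $\mathbb R^D$ of dimension $\le d$, then $X\cap Z(B)$ is a disjoint union of boundedly many cells, uniformly in $X\in\mathcal X$ and in $B$. The lemma is the case $\mathcal X=\{\mathbb R^D\}$. For $d=-1$ the sets are empty.

By 2.3 we may assume that every $X\in\mathcal X$ is a cell. If $X\subset Z(B)$, one cell suffices. Otherwise there is a $b\in B$ for which $X'=X\cap Z(\{b\})$ is a proper subset of $X$. Since $X$ is connected and $\Psi$ is analytic, $X'$ has empty interior in $X$, and so $\dim X'<d$.

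As $X$ runs over $\mathcal X$ and $b$ over all of $\mathbb R^{D'}$, the proper subsets of this form make up one definable family, which does not depend on $B$. We have $X\cap Z(B)=X'\cap Z(B)$, and the inductive hypothesis applies. □

Finally we describe the field over which Proposition 3.2 yields inequalities. The construction is Robinson's [16].

Construction 3.5. — Fix a non-principal ultrafilter on the positive integers $\nu$. Here "almost all" refers to this ultrafilter. Let $\lambda_\nu\to\infty$. A real sequence $(c_\nu)$ is *moderate* if, for some $N$, we have $|c_\nu|\le\lambda_\nu^N$ for almost all $\nu$. It is *negligible* if, for every $N$, we have $|c_\nu|\le\lambda_\nu^{-N}$ for almost all $\nu$.

The moderate sequences form a ring, and the negligible ones an ideal. A sequence which is not negligible satisfies $|c_\nu|>\lambda_\nu^{-N}$ for some $N$ and almost all $\nu$, so it is invertible modulo the ideal. The quotient is therefore a field $k_\lambda$ containing $\mathbb R$. A sequence with a non-zero real limit has non-zero image in $k_\lambda$.

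Now let $x^\nu\in[0,1]^n$, and let $f^\nu$ be of class $C^\nu$. Each Taylor coefficient of $f^\nu$ at $x^\nu$ is defined for large $\nu$. If all these sequences are moderate, they define a series

$$T(f^\nu)\in k_\lambda[[x_1,\dots,x_n]].$$

The map $T$ respects sums and products. We need two further properties.

(a) If the $f^\nu$ have bounded rank, then $T(f^\nu)$ has finite rank. Indeed, for the array of Taylor coefficients, the bound on $\dim U_j$ in Lemma 2.1 is expressed by the vanishing of minors. These equations pass to $k_\lambda$, and Lemma 2.1 applies there.

(b) Suppose that, for each $s$, the $f^\nu$ are eventually bounded in $C^s$. Then $T(e^{f^\nu})=c\,e^H$, where $c\ne0$ and $H=T(f^\nu-f^\nu(x^\nu))$. Indeed, each coefficient of $e^H$ is a universal polynomial in the coefficients of $H$, and $e^{f^\nu(x^\nu)}$ is bounded away from $0$ and $\infty$.

## 4. Proofs of the main theorems.

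*Proof of Theorem 0.2.* Put $N=r+r'$, and write the logarithms of all $N$ components as $\sum_{t=1}^M\prod_ja_{itj}(x_j)$. For each $j$, the functions $a_{itj}$ together define a map $v_j:\Omega_j\to\mathbb R^{NM}$. On $(\mathbb R^{NM})^n$ consider

$$\Psi(z_1,\dots,z_n)=\sum_{i=1}^N\pm\exp\Big(\sum_{t=1}^M\prod_{j=1}^n(z_j)_{it}\Big),$$

with a plus sign for the unprimed components and a minus sign for the primed ones. This function is definable and analytic, and depends only on $n,r,r',M$. It vanishes on $V_1\times\cdots\times V_n$, where $V_j=v_j(\Omega_j)$.

We enlarge the $V_j$ one at a time. Let $V_j^*$ be the set of all $z$ such that $\Psi$ vanishes on

$$V_1^*\times\cdots\times V_{j-1}^*\times\{z\}\times V_{j+1}\times\cdots\times V_n.$$

By induction $V_j\subset V_j^*$, and at the end $\Psi$ vanishes on $V_1^*\times\cdots\times V_n^*$. By Lemma 3.4 each $V_j^*$ is a disjoint union of at most $K$ cells. Taking the maximum over $r'\le r$, we may suppose that $K$ depends only on $n,r,M$.

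Partition $\Omega_j$ into the inverse images of these cells under $v_j$. On any product of the cells, Corollary 3.3 says that the sum over each class is zero. A function which is additive on the product of cells pulls back to an additive function on the corresponding box of $\Omega$. So each class on the box is a union of classes on the product of cells, and its sum is zero too. □

Remark 4.1. — Suppose the $\Omega_j$ are probability spaces, the factors are measurable, and the two mixtures agree only almost everywhere. Take for $V_j$ the support of the law of $v_j$. By continuity $\Psi$ vanishes on $\prod V_j$. The theorem then holds, with measurable parts, after a null set is removed from each $\Omega_j$.

*Proof of Theorem 0.4.* Fix $x\in\Omega$. By Lemma 2.1, the Taylor series at $x$ of the $h_i$ and $h_l'$ have finite rank. Apply Proposition 3.2 to the Taylor series of the relation $\sum p_i-\sum p_l'=0$. The sum over each class of series is zero. Since the components are positive at $x$, each class contains both primed and unprimed components.

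Fix $l$. For each class $\mathcal C$ of $h_1,\dots,h_r$ on $\Omega$, let $\Omega_{\mathcal C}$ be the set of points at which the Taylor series of $h'_l-h_i$ is additive for $i\in\mathcal C$. These sets are closed, and we have just seen that they cover $\Omega$. They are disjoint, because an analytic function $h_i-h_{i'}$ whose Taylor series is additive at one point is additive everywhere. As $\Omega$ is connected, one of them is all of $\Omega$.

So $p_l'$ has the same interaction on $\Omega$ as some $p_i$, and the classes of Taylor series at every point are the classes on $\Omega$. Taking constant terms proves the first assertion.

Under (A), each $p_i$ is the sum of a non-empty set of the $p_l'$, and these sets are disjoint. If $r'\le r$, each has one element. Under (B), divide each class by $w$ and apply Lemma 2.2. Every class has at least as many primed components as unprimed ones. If $r'\le r$ the numbers are equal, and the lemma shows that the components agree.

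Finally let $n=2$, let $\Omega$ be compact, and suppose $p_1=wa_1b_1$ and $p_2=wa_2b_2$, with $w=p_1$ and positive factors. For small $\varepsilon$ both terms on the right of (1) are positive. Multiplying by $w$ gives infinitely many decompositions into $r$ analytic components of finite log-rank. □

*Proof of Theorem 0.5.* Put $\ell=2r(M+1)+1$ and $C(n,r,M)=\ell\,K(n,r,M+n)$. Single out any one coordinate $x$, write $y$ for the others, and write

$$h_i(x,y)=\alpha_i(x)+\beta_i(y)+a_i(x)\cdot b_i(y),\qquad a_i(x),\,b_i(y)\in\mathbb R^M.$$

We impose the following conditions, for each choice of the coordinate.

1. No $h_i-h_l$ with $i\ne l$ is additive on a square.
2. For each $i$, the vectors $(\alpha_i(x),a_i(x))$ at any $\ell$ distinct levels $x$ affinely span $\mathbb R^{M+1}$.
3. Let $y^1,\dots,y^\ell$ be any points, no two of which agree in any coordinate. Then for each $i$ the vectors $b_i(y^s)$ affinely span $\mathbb R^M$, and the map

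$$(\alpha_i,a_i)_{i\le r}\longmapsto\Big(\sum_i\exp\big(\alpha_i+\beta_i(y^s)+a_i\cdot b_i(y^s)\big)\Big)_{s\le\ell}$$

is injective on $\mathbb R^{r(M+1)}$.

Condition 1 and the spanning conditions fail only on proper algebraic subsets of the parameter space. By 2.4, injectivity holds for almost all values of the numbers $\beta_i(y^s)$ and vectors $b_i(y^s)$. These values are given by a surjective polynomial map of the parameters, and under such a map the inverse image of a null set is null. Hence 1–3 hold almost everywhere.

Now take a second decomposition with $r'\le r$, and apply Theorem 0.2. The largest part of each $\Omega_j$ has at least $\ell$ elements. By condition 1 and Remark 0.3, $r'=r$ and, after renumbering, $h_i'=h_i$ on a box $B_1\times\cdots\times B_n$ all of whose sides have at least $\ell$ elements.

We claim that $B_1$ can be enlarged to $\Omega_1$. Put $Y=B_2\times\cdots\times B_n$ and fix $x_0\in B_1$. Let $W_i$ be the space of functions on $Y$ spanned by $1$ and the entries of $b_i$. By 2 and 3 it has dimension $M+1$, and it is spanned by the differences $h_i(x,\cdot)-h_i(x_0,\cdot)$ with $x\in B_1$.

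The differences $h_i'(x,\cdot)-h_i'(x_0,\cdot)$, with $x\in\Omega_1$, span a space of dimension $\le M+1$. This space contains $W_i$, and hence equals it. So for each $x\in\Omega_1$ there are $\alpha_i'$ and $a_i'$ with

$$h_i'(x,y)=\alpha_i'+\beta_i(y)+a_i'\cdot b_i(y)\qquad(y\in Y).$$

Since the two mixtures agree, condition 3 gives $\alpha_i'=\alpha_i(x)$ and $a_i'=a_i(x)$. This proves the claim. Enlarging the other sides in turn, we find that $h_i'=h_i$ on $\Omega$. □

*Proof of Theorem 0.7.* Parts (i) and (ii) begin in the same way. Suppose the assertion is false. Then for each $\nu$ there is a mixture $p^\nu=\sum_ip_i^\nu$ which violates Definition 0.6 with $S=C=\nu$ and $c=1/\nu$. In (i) the exponent is the given $\gamma$, and in (ii) it is $1/\nu$. Put $\sigma_\nu=\|F^\nu-F\|_\infty$.

By the Arzelà–Ascoli theorem we may pass to a subsequence along which the number of components is constant and all the factors converge in every $C^s$. The limit is a decomposition of $p$ into at most $r$ smooth components of finite log-rank. By Theorem 0.4 it is the given one. So there are $r$ components and, after renumbering,

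$$\delta_i^\nu=\log p_i^\nu-\log p_i\longrightarrow0\qquad\text{in every }C^s.$$

Put $\varepsilon_\nu=\max_i\|\delta_i^\nu\|_\infty$. Since the inequality of Definition 0.6 fails, $\varepsilon_\nu>0$ and

$$\sigma_\nu\le\varepsilon_\nu^{1/\gamma}\ \text{ in (i)},\qquad\qquad\sigma_\nu\le\varepsilon_\nu^{\,\nu}\ \text{ in (ii)}. \tag{3}$$

Passing to a further subsequence, we may assume that $|\delta_1^\nu(x^\nu)|=\varepsilon_\nu$ at points $x^\nu$ converging to some $x^\infty$. Now apply 2.6 to $\delta_i^\nu$ and to $F^\nu-F$. For every $s$ and every $0<\theta<1$, we have for large $\nu$

$$\|\delta_i^\nu\|_{C^s}\le\varepsilon_\nu^{1-\theta},\qquad\qquad\|p^\nu-p\|_{C^s}\le\sigma_\nu^{1-\theta}. \tag{4}$$

We use Construction 3.5 at the points $x^\nu$. For any choice of $\lambda$, we have $T(p_i)=c_ie^{H_i}$ with $c_i\ne0$ and $H_i$ of finite rank. Moreover, $H_i-H_l$ is additive if and only if $h_i-h_l$ is. For if the analytic function $h_i-h_l$ is not additive, one of its mixed Taylor coefficients at $x^\infty$ is non-zero. The corresponding coefficient of $H_i-H_l$ then comes from a sequence with non-zero limit.

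(i) By (4), we can let $s_\nu\le\nu$ tend to infinity so slowly that

$$\lambda_\nu=\max\Big(\log\frac1{\varepsilon_\nu},\ \max_i\frac{\|\delta_i^\nu\|_{C^{s_\nu}}}{\varepsilon_\nu}\Big)$$

satisfies $\lambda_\nu=\varepsilon_\nu^{-o(1)}$. Every positive power of $\varepsilon_\nu$ is then negligible. The series

$$g_i=T(\delta_i^\nu/\varepsilon_\nu)$$

are defined. They have finite rank, because $\delta_i^\nu$ has rank $\le M+M_0$. The constant term of $g_1$ is $\pm1$.

Consider the identity

$$\sum_ip_i\,\frac{\delta_i^\nu}{\varepsilon_\nu}=\frac{p^\nu-p}{\varepsilon_\nu}-\sum_ip_i\,\frac{e^{\delta_i^\nu}-1-\delta_i^\nu}{\varepsilon_\nu}.$$

Since $\gamma<1$, it follows from (3) and (4) that each $C^s$ norm of the first term on the right is eventually bounded by a positive power of $\varepsilon_\nu$. Each $C^s$ norm of the second is $O(\varepsilon_\nu\lambda_\nu^2)$. Both are negligible. Applying $T$ gives the exact relation

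$$\sum_ic_i\,g_i\,e^{H_i}=0$$

over $k_\lambda$. By (A) every class has one element. Proposition 3.2 gives $g_1=0$, a contradiction.

(ii) This time take $\lambda_\nu=1/\varepsilon_\nu$. By (3) and (4) we have $T(p^\nu-p)=0$, that is,

$$\sum_iT(p_i)=\sum_iT(p_i^\nu).$$

Write $T(p_i^\nu)=c_i'e^{H_i'}$, with $H_i'$ of finite rank. If $H_i'-H_l$ is additive, then on passing to the limit we see that the mixed Taylor coefficients of $h_i-h_l$ at $x^\infty$ vanish. So $i$ and $l$ lie in the same class.

Let $\mathcal C$ be the class of the index $1$. By Proposition 3.2,

$$\sum_{i\in\mathcal C}T(p_i)=\sum_{i\in\mathcal C'}T(p_i^\nu),$$

where $\mathcal C'\subset\mathcal C$ consists of those $i$ for which $H_i'-H_1$ is additive. After division by $T(w)$, every term is a product of series in one variable.

For each $j$ the analytic functions $f_{ij}$, $i\in\mathcal C$, are linearly independent. So some maximal minor of their Taylor coefficients at $x_j^\infty$ is non-zero, and the series $T(f_{ij})$ are linearly independent over $k_\lambda$. By Lemma 2.2, $\mathcal C'=\mathcal C$ and $T(p_1^\nu)=T(p_l)$ for some $l\in\mathcal C$. In the limit $p_1$ and $p_l$ have the same Taylor series at $x^\infty$, which forces $l=1$.

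Thus $p_1^\nu(x^\nu)-p_1(x^\nu)$ is negligible. But its absolute value is comparable to $\varepsilon_\nu=1/\lambda_\nu$. This is a contradiction.

(iii) Suppose $\rho=p_2/p_1$ is a product function, and put $d=M-M_0\ge2$. For small $\varepsilon>0$ define

$$p_1'=z\,p_1\exp\Big(\sum_{t=1}^{d-1}\frac{(-1)^{t-1}}t(\varepsilon\rho)^t\Big),\qquad p_2'=z(1-\varepsilon)p_2,\qquad p_i'=zp_i\quad(i\ge3),$$

where the constant $z$ makes the total mass one. Each $\rho^t$ is a product function, so all the log-ranks are at most $M_0+d=M$. The factors are bounded in each $C^s$, uniformly in $\varepsilon$. Hence these mixtures, and the given one, are $\infty$-admissible when the $L_s$ are large enough.

The sum in the exponent is $\log(1+\varepsilon\rho)+O(\varepsilon^d)$. Therefore $p_1'/z=p_1+\varepsilon p_2+O(\varepsilon^d)$. It follows that $z=1+O(\varepsilon^d)$ and $\|p'-p\|_\infty=O(\varepsilon^d)$. On the other hand $\pi_2'=(1-\varepsilon)\pi_2+O(\varepsilon^2)$, which for small $\varepsilon$ differs from every $\pi_i$ by at least $\varepsilon\pi_2/2$. This excludes every exponent greater than $1/d$.

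Now take $\varepsilon=m^{-1/(2d)}$. Since $p$ is bounded below, the $\chi^2$ divergence of $p'$ from $p$ is $O(1/m)$. The laws of the two samples of size $m$ then have total variation distance bounded away from one. By Le Cam's two-point argument, any estimator of the proportions errs by at least $\varepsilon\pi_2/4$, with probability bounded below, under one of the two mixtures. □

We end with a stability estimate which needs no smoothness. Let $\mu=\mu_1\otimes\cdots\otimes\mu_n$ be a product probability measure on $\Omega$. Let $p=\sum_{i\le r}p_i$ and $p'=\sum_{l\le r'}p_l'$, with $r\ge2$ and $r'\le r$, and put $p_l'=0$ for $r'<l\le r$. Define

$$D(x)=\min_{\tau}\max_i|p_i(x)-p'_{\tau(i)}(x)|,$$

where $\tau$ runs over the permutations of $\{1,\dots,r\}$.

For $x,y\in\Omega$ and $i\ne l$, take the largest absolute value of the alternating sum of $h_i-h_l$ over a square in the box $\prod_j\{x_j,y_j\}$. Let $\Delta(x,y)$ be the least of these numbers as $i\ne l$ vary, and put $\Delta(x,y)=0$ if the box contains no square. Thus $\Delta$ measures how far apart the log odds ratios of the components are.

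THEOREM 4.2. — *Suppose the logarithm of every component of $p$ and $p'$ is a sum of $M$ product functions, with measurable factors bounded by $L$. There are constants $C,\kappa>0$, depending only on $n,r,M,L$, such that for all $0<t\le1$*

$$\Big(\int D\,d\mu\Big)^{\kappa}\le C\Big(t^{-\kappa}\,\|p-p'\|_{L^1(\mu)}+(\mu\otimes\mu)\{\Delta<t\}\Big).$$

Proof. — Let $q=K(n,r,M)+1$. Draw $q$ independent points from each $\mu_j$. They form a table indexed by $\{1,\dots,q\}^n$. Let $D_*$ be the least value of $D$ in the table. Let $\Delta_*$ be the least value of $\Delta$ over its $2\times\cdots\times2$ subtables. Let $\mathcal E$ be the sum of $|p-p'|$ over the table. All three are continuous subanalytic functions of the values of the factors, and these values range over a fixed compact cube.

Suppose $\mathcal E=0$, and apply Theorem 0.2 on $\{1,\dots,q\}^n$. In each coordinate two indices lie in the same part, so one of the boxes contains a $2\times\cdots\times2$ subtable. If $\Delta_*>0$ the interactions on that box are distinct, and $D_*=0$ by Remark 0.3. Hence $D_*\Delta_*$ vanishes wherever $\mathcal E$ does. By 2.5,

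$$(D_*\Delta_*)^{\kappa_0}\le C_0\,\mathcal E.$$

For $u>0$, Markov's inequality and a union bound now give

$$\Pr(D_*>u)\le C_0\,q^n(ut)^{-\kappa_0}\|p-p'\|_{L^1(\mu)}+q^{2n}\,(\mu\otimes\mu)\{\Delta<t\}.$$

In the other direction,

$$\Pr(D_*>u)\ge\mu\{D>u\}^{q^n}.$$

This is the convexity argument of Kővári, Sós and Turán. Conditionally on the points drawn in the other coordinates, the $q$ slices in one coordinate are independent and identically distributed. By Jensen's inequality, the probability is at least the $q$-th power of the probability for one slice. Repeat this in each coordinate.

We may assume that $u=\frac12\int D\,d\mu$ is positive. Since $D\le B=\exp(ML^n)$, we have $\mu\{D>u\}\ge u/B$. Combine the two inequalities and multiply by $u^{\kappa_0}\le B^{\kappa_0}$. The theorem follows, with $\kappa=\kappa_0+q^n$. □

If $(\mu\otimes\mu)\{\Delta<t\}=O(t^\alpha)$ for some $\alpha>0$, then optimising over $t$ bounds $\int D\,d\mu$ by a constant times a positive power of $\|p-p'\|_{L^1(\mu)}$. The order of the components is allowed to depend on $x$ here. Remark 0.3 shows that without further hypotheses it must be.
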